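# Polynomial-Time Spectrum Balancing for DSL Cable Plants and Its Exact Approximation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic spectrum management (DSM) for digital subscriber line (DSL) networks rests on maximizing a weighted sum of rates under power budgets and spectral masks. For arbitrary channel gains this problem is NP-hard, and the known global algorithms have a worst-case cost exponential in the number of lines. Crosstalk in a cable, however, is not arbitrary. In this paper we determine the approximability of the problem under the standard coupling-length crosstalk model, on tree-shaped cable plants with a bounded number of central offices and remote terminals along each route. We show that the nonconvex per-tone problems and the dual problem can be solved globally to accuracy $\epsilon$, in time polynomial in the number of lines, the number of tones and $1/\epsilon$. If the masks allow at most a fraction $1/B$ of a budget on one tone, we obtain feasible spectra achieving a fraction $1-B^Be^{-B}/B!-\epsilon$ of the optimum. This ratio is best possible for every integer $B\geq1$ unless P = NP, even for lines of equal length. Without masks the threshold is $1-1/e$. Finally, the same ratio is reached in quasi-polynomial time, for polynomial dynamic range, on every tree-shaped plant whose crosstalk gains deviate from the model by arbitrary bounded factors. We give evidence that polynomial time is impossible in that setting.

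## I. Introduction

DSL lines that share a cable disturb each other through crosstalk, and DSM limits the damage by choosing their transmit spectra jointly. Its central task is the constrained weighted rate sum maximization (cWRS) problem for $N$ users and $K$ tones.

Dual decomposition splits cWRS into one nonconvex problem per tone [2], [3]. Optimal spectrum balancing (OSB) [2] solves these by exhaustive search, and its successors [4], [5] use branch and bound. None of them has a bound polynomial in $N$. Faster methods such as SCALE [6] and DSB [7] come without a guarantee relative to the global optimum. The usual explanation is that cWRS is NP-hard even for one tone [8], but that reduction uses an arbitrary interference graph. Positive results cover channels for which the problem can be convexified [9], [10], and the continuous-frequency problem restricted to frequency-division allocations [11]. Duality gap estimates [11], [12] leave the cost of the per-tone problems untouched.

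Our starting point is the work of Tsiaflakis, Necoara, Suykens and Moonen [1], who accelerate the multiplier updates. Their study leaves two questions. First, their VDSL experiments rely on a multistart heuristic that appears to solve the per-tone problems globally. Are these problems in fact tractable on DSL channels? Second, they find that optimal multipliers can give badly infeasible spectra when lines have equal length, and they repair this by interleaving tones. How well can such a recovery be done in general?

In this paper we answer both questions. Let $d$ be the largest number of network-side sites along a route of the plant. Suppose that no tone may carry more than a fraction $1/B$ of a budget, and put

$$\alpha(B)=1-\frac{B^Be^{-B}}{B!},\qquad \beta=\max\Big\{\alpha(B),\,1-\frac{\sqrt N}{2B}\Big\}.$$

1. Under the standard crosstalk model with fixed $d$, the per-tone and dual problems have fully polynomial approximation schemes (Theorems 1 and 2). Feasible spectra with ratio $\beta-\epsilon$ are found in deterministic polynomial time (Theorem 3). Nothing is assumed about the strength of the crosstalk, the noise or the weights.
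2. Achieving any constant ratio above $\alpha(B)$ is NP-hard, already for lines of equal length in a single cable (Theorem 4). On cable channels, primal recovery is therefore the only obstacle to an approximation scheme.
3. Suppose $d$ is unrestricted and each crosstalk gain deviates from the model by a factor up to $\rho$. Then the ratio $\beta-\epsilon$ is reached in quasi-polynomial time for polynomial dynamic range (Theorem 3). Under a complexity hypothesis, polynomial time cannot beat $1/\rho$ (Theorem 5).

To our knowledge, no polynomial-time constant-factor guarantee was previously known for this model with an unbounded number of lines.

Several tools are borrowed. The per-tone algorithm combines state trimming [13] with dynamic programming over representatives, as used for graphs of small rank-width or Boolean-width [14]. The quasi-polynomial bound uses sensitivity sampling [15], in the spirit of [16]. The constant $\alpha(B)$ and the Poisson comparison behind it come from work on multi-coverage [17], [18]. The reduction in Theorem 4 adapts the partition systems of [18], [19] and their use for welfare maximization in [20].

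The channel model and the optimization problem are set up in Sections II and III. Section IV treats the per-tone and dual problems, and Section V recovers a primal solution. The lower bounds are proved in Section VI.

## II. System Model

There are users $\mathcal N=\{1,\dots,N\}$, with $N\ge2$, and tones $\mathcal K=\{1,\dots,K\}$. On tone $k$, user $n$ has transmit power $s_k^n$ and noise power $\sigma_k^n>0$. The gain from transmitter $m$ to receiver $n$ is $h_k^{n,m}$. With SNR gap $\Gamma$, the loading in nats is

$$b_k^n(\mathbf s_k)=\ln\Bigg(1+\frac1\Gamma\,\frac{|h_k^{n,n}|^2s_k^n}{\sum_{m\ne n}|h_k^{n,m}|^2s_k^m+\sigma_k^n}\Bigg).\tag{1}$$

Lowering one user's power never harms another user. We will also often use

$$\ln(1+\theta a)\ge\theta\ln(1+a),\qquad 0\le\theta\le1,\ a\ge0.\tag{2}$$

A *cable plant* is a rooted tree with $O(N)$ edges, which represent cable sections. Line $n$ is a path $\mathcal P_n$ leading away from the root, from its *site* (a central office or remote terminal) to its customer. We write $d$ for the largest number of distinct sites on a root-to-leaf path. Thus $d=1$ when all lines start at one location, and $d=2$ in a near-far scenario with one remote terminal.

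**Definition 1.** The gains form a *cable channel* if there are nonnegative numbers $u_k^n,v_k^m,\kappa_{k,e}$ such that

$$|h_k^{n,m}|^2=u_k^n\,v_k^m\,\ell_k^{n,m},\qquad \ell_k^{n,m}=\sum_{e\in\mathcal P_n\cap\mathcal P_m}\kappa_{k,e},\qquad n\ne m.\tag{3}$$

They form a cable channel *with spread* $\rho\ge1$ if every crosstalk power gain lies between $1$ and $\rho$ times the value in (3). Direct gains are arbitrary.

This includes the standard far-end crosstalk model [21]. There, the power gain is proportional to the squared frequency, to the shared length, and to the transmission factor from transmitter $m$ to receiver $n$. Let $a_k(z)$ be the product of the transmission factors of the sections between the root and node $z$. For overlapping lines, the last factor is $a_k(\text{customer }n)/a_k(\text{site }m)$ downstream and $a_k(\text{customer }m)/a_k(\text{site }n)$ upstream. Both have the form $u_k^nv_k^m$. The spread accounts for pair-to-pair variation in a real cable.

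## III. Dynamic Spectrum Management

### A. Dynamic spectrum management problem

For weights $w_n\ge0$, write $b_k=\sum_nw_nb_k^n$. The cWRS problem is

$$f^*=\max\Big\{\sum_kb_k(\mathbf s_k):\ \sum_ks_k^n\le P^{n,\rm tot},\ \ 0\le s_k^n\le s_k^{n,\rm mask}\ \text{ for all }n,k\Big\}.\tag{4}$$

Until Section VI we measure each user's power in units of its budget, so that $P^{n,\rm tot}=1$. This preserves (3). Put $s_k^{n,\max}=\min(s_k^{n,\rm mask},1)$ and $\mathcal S_k=\prod_n[0,s_k^{n,\max}]$. Let $B$ be a positive integer with $s_k^{n,\max}\le1/B$ for all $n,k$. The value $B=1$ is always allowed.

Let $V$ be the largest weighted rate that a single user can obtain on a single tone. Then $V\le f^*$, and we may assume $V>0$.

Choose a *dynamic range* $\Lambda\ge2$ such that all nonzero values of $|h_k^{n,n}|^2$, $u_k^n$, $v_k^n$, $\kappa_{k,e}$, $\sigma_k^n$, $s_k^{n,\max}$ and $\Gamma$ lie in $[1/\Lambda,\Lambda]$. For an accuracy $0<\epsilon\le1/10$, set

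$$L=\ln(\rho NK\Lambda/\epsilon),$$

with $\rho=1$ under the exact model. Running times count arithmetic operations, comparisons, and evaluations of $\exp$ and $\ln$. The algorithms need the plant and the data of (4), but not the factors in (3).

### B. Dynamic spectrum management algorithms

Dual decomposition minimizes, over $\boldsymbol\lambda\ge0$, the function

$$g(\boldsymbol\lambda)=\sum_n\lambda_n+\sum_k\max_{\mathbf s_k\in\mathcal S_k}\big\{b_k(\mathbf s_k)-\boldsymbol\lambda^T\mathbf s_k\big\}.\tag{5}$$

Its minimum $g^*$ satisfies $g^*\ge f^*$. An algorithm of this type needs a per-tone solver, a multiplier update and a primal recovery procedure. We supply them in that order.

## IV. Dual Decomposition in Polynomial Time

### A. A global algorithm for the per-tone problems

Fix a tone and omit its index. Write $G_{nm}=|h^{n,m}|^2/\sigma^n$ and $\gamma_n=|h^{n,n}|^2/(\Gamma\sigma^n)$.

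We first normalize the plant. Extend each line to a leaf of its own, delete branches without users, and split nodes with more than two children, keeping any site at the top copy. New edges get zero coupling. This preserves (3) and does not increase $d$. Let $\mathcal U_z$ be the set of users whose leaves lie in the subtree of node $z$. The geometric fact behind the algorithm is the following.

> **(P)** A line in $\mathcal U_z$ and a line outside $\mathcal U_z$ can share edges only on the path from the root to $z$. The part of a line in $\mathcal U_z$ on that path is either empty or runs from its site to $z$.

**Lemma 1.** The set $\mathcal N$ can be split in two recursively, down to singletons, in $h=O(\log N)$ levels, so that every set that occurs has the form $\mathcal U_z$ or $\mathcal U_z\setminus\mathcal U_{z'}$ with $z'$ below $z$.

*Proof.* Let $A=\mathcal U_z$ with $|A|\ge2$. Descend from $z$, always to the larger child, to the first node $z'$ with $|\mathcal U_{z'}|\le2|A|/3$. Then $|\mathcal U_{z'}|>|A|/3$. Split $A$ into $\mathcal U_{z'}$ and $\mathcal U_z\setminus\mathcal U_{z'}$.

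Now let $A=\mathcal U_z\setminus\mathcal U_{z'}$. It is the union of the user sets $W_1,\dots,W_j$ of the subtrees hanging off the path from $z$ to $z'$. Every consecutive union of these sets has an allowed form. Choose $i$ so that the sets before $W_i$, and those after it, each contain at most $|A|/2$ users in total. At most two splits separate these two groups from $W_i$, which is then split as in the first case. Hence sizes fall by a factor of at most $2/3$ within three levels. ∎

We call the sets in Lemma 1 *clusters*. Powers are restricted to the grids

$$\mathcal Q_n=\{0\}\cup\{e^{-j\epsilon}s^{n,\max}:j=0,\dots,J\},\qquad J=\Big\lceil\frac1\epsilon\ln\frac{NK(1+\max_n\gamma_n)}{\epsilon}\Big\rceil=O(L/\epsilon).$$

Nonzero grid points are at least $e^{-O(L)}$. Write $\mathcal Q^S=\prod_{m\in S}\mathcal Q_m$. For nonnegative power vectors $x,x'$ on $S$, and $n\notin S$, define

$$I_n(x)=\sum_{m\in S}\Big(G_{nm}x_m+\frac1{N-1}\Big),\qquad \operatorname{dist}(x,x')=\max_{n\notin S}\Big|\ln\frac{I_n(x)}{I_n(x')}\Big|.$$

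The distance is taken to be zero if $S$ is empty or equal to $\mathcal N$.

For $S=\mathcal N\setminus\{n\}$, the quantity $I_n$ is the normalized noise plus interference of user $n$. Because the noise is shared out among the interferers, $I_n$ is additive over disjoint sets. Therefore, for vectors on two disjoint sets,

$$\operatorname{dist}\big((x_1,x_2),(x_1',x_2')\big)\le\max\{\operatorname{dist}(x_1,x_1'),\operatorname{dist}(x_2,x_2')\}.\tag{6}$$

Put $\eta=\epsilon/(2h)$. A set is *separated* if its pairwise distances exceed $\eta$. To *trim* a set, choose a maximal separated subset greedily, and assign to every element a representative in that subset at distance at most $\eta$.

---

**Algorithm 1.** Per-tone solver for given $\boldsymbol\lambda\ge0$

1. Set $\mathrm{Out}(\{n\})=\mathcal Q_n$. Going up, for each cluster $A$ with children $A_1,A_2$, trim $\mathrm{Out}(A_1)\times\mathrm{Out}(A_2)$. Call the result $\mathrm{Out}(A)$ and the representative map $\mathrm{out}_A$.
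2. Let $\mathrm{In}(\mathcal N)$ contain only the empty vector. Going down, trim $\mathrm{In}(A)\times\mathrm{Out}(A_2)\subseteq\mathcal Q^{\mathcal N\setminus A_1}$. Call the result $\mathrm{In}(A_1)$ and the representative map $\mathrm{in}_{A_1}$. Treat $A_2$ symmetrically.
3. Going up, compute for $x\in\mathrm{Out}(A)$ and $y\in\mathrm{In}(A)$
$$T_{\{n\}}(x,y)=e^{-\epsilon}w_n\ln\big(1+\gamma_nx/I_n(y)\big)-\lambda_nx,$$
$$T_A(x,y)=\max_{\mathrm{out}_A(x_1,x_2)=x}\Big\{T_{A_1}\big(x_1,\mathrm{in}_{A_1}(y,x_2)\big)+T_{A_2}\big(x_2,\mathrm{in}_{A_2}(y,x_1)\big)\Big\}.$$
4. Trace the maximizers back from the single entry of $T_{\mathcal N}$, and return the resulting powers $\hat{\mathbf s}$.

---

Let $M$ be the largest size of a separated subset of $\mathcal Q^S$, where $S$ ranges over clusters and their complements. There are $O(N)$ clusters, and each requires the enumeration of triples of stored vectors. The algorithm therefore takes $O(N^3(M+J)^3)$ operations. The next two lemmas bound $M$.

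**Lemma 2.** On a cable channel, $M\le(O(NL/\eta))^{2d}$.

*Proof.* Let $m\in\mathcal U_z$ and $n\notin\mathcal U_z$. By (P), $\ell^{n,m}$ depends on $m$ only through its site, and vanishes unless that site lies above $z$. By (3), both blocks of $G$ between $\mathcal U_z$ and its complement have rank at most $d$.

The complement of $\mathcal U_z\setminus\mathcal U_{z'}$ is $(\mathcal N\setminus\mathcal U_z)\cup\mathcal U_{z'}$. So each block between a cluster and its complement consists of at most two submatrices of the blocks just considered, and has rank at most $2d$.

The vectors $(I_n(x))_{n\notin S}$ thus lie in an affine space of dimension at most $2d$, with coordinates in $[1/N,e^{O(L)}]$. Cut this space by the $p=O(NL/\eta)$ hyperplanes $I_n=e^{j\eta}$, $j\in\mathbb Z$, that meet this range. Assign boundary points to the upper side. There are at most $\sum_{i\le2d}\binom pi\le(p+1)^{2d}$ cells. Two points in one cell are at distance at most $\eta$. ∎

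Perturbing the gains destroys low rank. A weaker property survives: the interference across a cluster boundary can be reproduced by a few transmitters.

**Lemma 3.** On a cable channel with spread $\rho$ and any $d$, we have $M\le\exp(O(\rho L^5/\epsilon^2))$.

*Proof.* Fix $x\in\mathcal Q^S$. We first find numbers $t_m\ge0$ such that

$$G_{nm}x_m\le t_mI_n(x)\quad(m\in S,\ n\notin S),\qquad\sum_mt_m=O(\rho L).\tag{7}$$

Consider numbers $c_{jm}\ge0$ that are nondecreasing in $j$, and whose nonzero sums $C_j=\sum_mc_{jm}$ lie between $e^{-O(L)}$ and $e^{O(L)}$. Group the indices with $C_j>0$ by the value of $\lfloor\ln C_j\rfloor$. Let $j^*$ run over the last indices of the $O(L)$ groups, and set $t'_m=e\sum_{j^*}c_{j^*m}/C_{j^*}$. Then

$$c_{jm}\le t'_mC_j\ \text{ for all }j,m,\qquad\sum_mt'_m=O(L).\tag{8}$$

Now take transmitters $S'\subseteq S$ and receivers $R'\subseteq\mathcal N\setminus S$, with one set inside $\mathcal U_z$ and the other outside.

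- If $R'\subseteq\mathcal U_z$, the parts of the receivers' lines above $z$ are nested, by (P). Order the receivers by inclusion of these parts, and apply (8) to $c_{nm}=v^mx_m\ell^{n,m}$.
- If $S'\subseteq\mathcal U_z$, list the edges $e_1,e_2,\dots$ from the root to $z$. By (P), we can apply (8) to $c_{jm}=v^mx_m\mathbf 1[e_j\in\mathcal P_m]$. Multiply by $\kappa_{e_j}$ and sum over $e_j\in\mathcal P_n$.

In both cases,

$$v^mx_m\ell^{n,m}\le t'_m\sum_{m'\in S'}v^{m'}x_{m'}\ell^{n,m'}\qquad(m\in S',\ n\in R').$$

Multiplying by $u^n/\sigma^n$ gives $G_{nm}x_m\le\rho t'_mI_n(x)$. As in Lemma 2, at most two such pairs $(S',R')$ cover $S\times(\mathcal N\setminus S)$. Adding their coefficients proves (7).

Put $q_m=\min\{1,\ 1/N+300\eta^{-2}\ln(8N)\,t_m\}$. Independently for each $m$, let $x'_m=x_m/q_m$ with probability $q_m$, and $x'_m=0$ otherwise. Then $\mathbb E I_n(x')=I_n(x)$. By (7), each term $G_{nm}x'_m$ with $q_m<1$ is at most $\eta^2I_n(x)/(300\ln(8N))$. Bernstein's inequality gives

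$$\Pr\big[\,|I_n(x')-I_n(x)|>\eta I_n(x)/10\,\big]\le1/(4N).$$

By Markov's inequality, with probability at least $1/2$ the vector $x'$ has at most $r=2\sum_mq_m=O(\rho L\eta^{-2}\log N)$ nonzero entries. So some outcome is this sparse and is accurate at every receiver. Round its nonzero entries down to integer powers of $e^{\eta/10}$. The result is at distance less than $\eta/2$ from $x$.

The nonzero entries lie in $[e^{-O(L)},N]$. As $x$ varies, the number of possible results is therefore at most $(NL/\eta)^{O(\rho L\eta^{-2}\log N)}$. Distinct members of a separated set have distinct results. The lemma follows from $1/\eta=O(\epsilon^{-1}\log N)$ and $\log(NL/\eta)=O(L)$. ∎

**Theorem 1.** Algorithm 1 returns $\hat{\mathbf s}\in\mathcal S$ with

$$b(\hat{\mathbf s})-\boldsymbol\lambda^T\hat{\mathbf s}\ \ge\ \max_{\mathbf s\in\mathcal S}\big\{e^{-3\epsilon}b(\mathbf s)-\boldsymbol\lambda^T\mathbf s\big\}-\frac{\epsilon V}K.\tag{9}$$

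It takes $(NL/\epsilon)^{O(d)}$ operations on a cable channel, and $\exp(O(\rho L^5/\epsilon^2))$ operations on a cable channel with spread $\rho$ and any $d$.

*Proof.* The running times follow from Lemmas 2 and 3.

Every $\mathbf s\in\mathcal Q^{\mathcal N}$ determines labels $x_A\in\mathrm{Out}(A)$ through the maps $\mathrm{out}$, and then labels $y_A\in\mathrm{In}(A)$ through the maps $\mathrm{in}$. By (6) and induction, the distance from $x_A$ to $\mathbf s|_A$ is at most $\eta$ times the height of $A$, hence at most $\eta h$. A second induction, from the root, gives

$$\operatorname{dist}(y_A,\mathbf s|_{\mathcal N\setminus A})\le\eta\,(h+\operatorname{depth}A)\le\epsilon.$$

Define $\tilde b(\mathbf s)=e^{-\epsilon}\sum_nw_n\ln\big(1+\gamma_ns^n/I_n(y_{\{n\}})\big)$. By (2),

$$e^{-2\epsilon}b(\mathbf s)\le\tilde b(\mathbf s)\le b(\mathbf s).\tag{10}$$

The labels below a cluster $A$ depend only on $\mathbf s|_A$ and $y_A$. By induction, $T_A(x,y)$ is thus the largest sum of leaf terms below $A$, over all $\mathbf s|_A$ with $x_A=x$, when $y_A=y$. It follows that $\hat{\mathbf s}$ maximizes $\tilde b(\mathbf s)-\boldsymbol\lambda^T\mathbf s$ exactly over $\mathcal Q^{\mathcal N}$.

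Finally, round an arbitrary $\mathbf s\in\mathcal S$ down to a grid vector $\mathbf s'$. Neither $\boldsymbol\lambda^T\mathbf s$ nor any interference increases. A user whose power stays positive keeps a fraction $e^{-\epsilon}$ of its rate, by (2). A user rounded to zero had weighted rate at most

$$w_n\gamma_ns^{n,\max}e^{-J\epsilon}\le V(1+\gamma_n)e^{-J\epsilon}\le\frac{\epsilon V}{NK},$$

where we used $\ln(1+a)\ge a/(1+a)$ and $s^{n,\max}\le1$. So $b(\mathbf s')\ge e^{-\epsilon}b(\mathbf s)-\epsilon V/K$. Together with (10), this gives (9). ∎

**Remark.** The polynomial bound uses the plant only through the ranks in Lemma 2. It holds for any interference network supplied with a recursive bipartition whose boundary blocks have bounded rank. Balance is not needed for this, since $h\le N$.

### B. A global algorithm for the dual problem

A *time-sharing solution* assigns to each tone a finitely supported distribution on $\mathcal S_k$, such that $\sum_k\mathbb E s_k^n\le1$ for all $n$. Its value $W=\sum_k\mathbb E b_k(\mathbf s_k)$ is at most $g^*$, by (5). A tone is *shared* if its distribution has more than one atom.

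We use the classical subgradient method with primal averaging, because it has a short analysis under the inexact guarantee (9).

---

**Algorithm 2.** Multiplier update

1. Set $\boldsymbol\lambda^1=0$, $i_{\max}=\lceil N^2K^4/\epsilon^2\rceil$ and $\delta=V/\sqrt{i_{\max}}$.
2. For $i=1,\dots,i_{\max}$, obtain $\mathbf s_k^i$ for all $k$ from Algorithm 1 at $\boldsymbol\lambda^i$. Put $\mathbf e^i=\sum_k\mathbf s_k^i-\mathbf 1$. Let $\boldsymbol\lambda^{i+1}$ be the projection of $\boldsymbol\lambda^i+\delta\mathbf e^i$ onto $[0,KV]^N$.
3. Give each iterate probability $1/i_{\max}$. Let $p_n$ be the mean total power of user $n$, and divide all its powers by $\max(1,p_n)$.
4. Reduce the total number of atoms to at most $K+N$, keeping the mean total powers and not lowering the value.

---

**Theorem 2.** Algorithm 2 returns a time-sharing solution with at most $N$ shared tones and

$$(1-5\epsilon)g^*\le W\le g^*.$$

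It uses $\operatorname{poly}(N,K,1/\epsilon)$ calls to Algorithm 1 and further operations.

*Proof.* Summing (9) over the tones gives

$$\sum_kb_k(\mathbf s_k^i)-(\boldsymbol\lambda^i)^T\mathbf e^i\ge e^{-3\epsilon}g(e^{3\epsilon}\boldsymbol\lambda^i)-\epsilon V\ge e^{-3\epsilon}g^*-\epsilon V.\tag{11}$$

Since $\|\mathbf e^i\|^2\le NK^2$, every $\boldsymbol\mu\in[0,KV]^N$ satisfies

$$\|\boldsymbol\lambda^{i+1}-\boldsymbol\mu\|^2\le\|\boldsymbol\lambda^i-\boldsymbol\mu\|^2-2\delta(\boldsymbol\mu-\boldsymbol\lambda^i)^T\mathbf e^i+\delta^2NK^2.$$

By telescoping, the average of $(\boldsymbol\mu-\boldsymbol\lambda^i)^T\mathbf e^i$ is at most $NK^2V/\sqrt{i_{\max}}\le\epsilon V$.

Let $r_n\le KV$ be the mean weighted rate of user $n$ before the division in step 3. Choose $\mu_n=KV$ if $p_n>1$, and $\mu_n=0$ otherwise. Averaging (11), and using $V\le g^*$, yields

$$\sum_n\big(r_n-KV(p_n-1)^+\big)\ge e^{-3\epsilon}g^*-2\epsilon V\ge(1-5\epsilon)g^*.$$

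After the division, (2) shows that user $n$ has mean weighted rate at least $r_n/\max(1,p_n)\ge r_n-KV(p_n-1)^+$. This proves the bound on $W$.

Step 4 is the usual Shapley–Folkman reduction. The probabilities satisfy $K$ normalization equations and $N$ power equations. While more than $K+N$ are positive, there is a nonzero direction supported on them that preserves all equations. Follow it, with the sign that does not lower the value, until a probability vanishes. Every tone keeps an atom, so at most $N$ tones end up shared. ∎

## V. A Procedure for Recovering the Primal Solution

The interleaving procedure of [1] rotates among tied per-tone solutions, which suits symmetric users. We replace it by a selection of atoms followed by a power cut, which needs no symmetry.

Suppose one atom $\mathbf s_k$ has been selected on every tone. Each user $n$ sorts the tones with $s_k^n>0$ by decreasing efficiency $b_k^n(\mathbf s_k)/s_k^n$. It keeps its powers in that order until its budget is spent, possibly keeping a fraction of the last one, and switches off the rest. All efficiencies are evaluated before any cut. The resulting spectra are feasible for (4).

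For $\tau\ge0$, let

$$Z_n(\tau)=\sum_ks_k^n\,\mathbf 1[\,b_k^n(\mathbf s_k)>\tau s_k^n\,].$$

Before the cut, the rate of user $n$ is $\int_0^\infty Z_n(\tau)\,d\tau$. The power it keeps on tones of efficiency above $\tau$ is $\min\{1,Z_n(\tau)\}$. By (2), keeping a fraction of the power keeps at least that fraction of the rate. The weighted rate sum after all cuts is therefore at least

$$\Psi=\sum_nw_n\int_0^\infty\min\{1,Z_n(\tau)\}\,d\tau.\tag{12}$$

Define $\psi(a)=\mathbb E\min\{B,\mathrm{Poi}(a)\}$, where $\mathrm{Poi}(a)$ is a Poisson variable of mean $a$. Since $\psi'(a)=\Pr[\mathrm{Poi}(a)<B]$, the function $\psi$ is increasing and concave. It satisfies $\psi(0)=0$ and $\psi(B)=B\alpha(B)$.

**Lemma 4.** Let $Z$ be a sum of independent random variables in $[0,1/B]$, at most $N$ of which are nonconstant. If $\mu=\mathbb EZ\le1$, then $\mathbb E\min\{1,Z\}\ge\beta\mu$.

*Proof.* Let $\phi$ be concave. The line through $(0,\phi(0))$ and $(1,\phi(1))$ lies below $\phi$ on $[0,1]$, and above $\phi$ at all nonnegative integers. Hence $\mathbb E\phi(X)\ge\mathbb E\phi(\mathrm{Poi}(\mathbb EX))$ for any random $X\in[0,1]$. Replacing the summands of $BZ$ one at a time gives

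$$\mathbb E\min\{B,BZ\}\ge\psi(B\mu)\ge\mu B\alpha(B).$$

For the second bound, note that $\operatorname{Var}Z\le\min\{N/(4B^2),\mu/B\}$. If $\mu\ge1/2$, then

$$\mathbb E(Z-1)^+\le\mathbb E(Z-\mu)^+\le\tfrac12\sqrt{\operatorname{Var}Z}\le\mu\sqrt N/(2B).$$

If $\mu<1/2$, then $(Z-1)^+\le(Z-\mu)^2/(4(1-\mu))$ gives $\mathbb E(Z-1)^+\le\mu/(2B)$. In both cases, use $\min\{1,Z\}=Z-(Z-1)^+$. ∎

**Theorem 3.** There is a deterministic algorithm that returns feasible spectra for (4) with weighted rate sum at least

$$(1-6\epsilon)\,\beta\,g^*\ \ge\ (1-6\epsilon)\,\beta\,f^*.$$

It takes $K^{O(1)}(NL/\epsilon)^{O(d)}$ operations on a cable channel, and $\exp(O(\rho L^5/\epsilon^2))$ operations on a cable channel with spread $\rho$ and any $d$.

*Proof.* Run Algorithm 2 and select atoms independently across tones. Applying Lemma 4 to each $Z_n(\tau)$ in (12) gives $\mathbb E\Psi\ge\beta W$.

To remove the randomness, we compute conditional expectations of $\Psi$ approximately. For each $n$, the law of $Z_n(\tau)$ changes at no more than $K+N$ values of $\tau$, and $Z_n(\tau)=0$ beyond the last. On each interval, convolve the $K$ summands one at a time. After each convolution, round positive partial sums down to integer powers of $e^{\epsilon/(NK)}$.

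Nonzero powers are at least $e^{-O(L)}$, so only $O(NKL/\epsilon)$ values occur. The rounded sum lies between $e^{-\epsilon/N}Z_n(\tau)$ and $Z_n(\tau)$. We thus obtain $\mathbb E\Psi$ within a factor $e^{-\epsilon/N}$ in polynomial time, and this remains true after some tones have been fixed.

Fix the at most $N$ shared tones one at a time, each to the atom with the largest estimate. Each step preserves a fraction $e^{-\epsilon/N}$ of the conditional expectation. The final selection has

$$\Psi\ge e^{-\epsilon}\beta W\ge(1-6\epsilon)\beta g^*.$$

The running times follow from Theorems 1 and 2. ∎

**Remark.** The VDSL scenarios of [1] use a budget of 11.5 dBm and a tone spacing of 4.3125 kHz. A mask of at most $-50$ dBm/Hz then allows $B=327$, so that $\beta>0.99$ for up to 25 lines.

**Remark.** On rational input, the grid ratios can be taken rational, and rates are needed only to relative accuracy $O(\epsilon)$. Step 4 of Algorithm 2 can be done by linear programming. The bounds therefore also hold in the Turing model, up to a factor polynomial in the input length. The second bound of Theorem 3 is quasi-polynomial when $\rho$, $\ln\Lambda$ and $1/\epsilon$ are polylogarithmic in $NK$.

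## VI. Hardness Results

In this section budgets are no longer normalized.

### A. Optimality of the approximation ratio

**Theorem 4.** Fix an integer $B\ge1$, a rational $\chi>0$ and $\delta_0>0$. It is NP-hard to approximate (4) with ratio $\alpha(B)+\delta_0$, even when

$$w_n=1,\qquad|h_k^{n,n}|^2=\Gamma,\qquad|h_k^{n,m}|^2=\chi\ \ (n\ne m),\qquad s_k^{n,\rm mask}=P^{n,\rm tot}/B,$$

and $\Lambda$ is polynomial in $NK$.

These are cable channels with a single section, so $d=1$. For $B=1$ the masks are redundant.

*Proof.* We use the hardness of label cover [22], [23], in the regular form of [19]. An instance is a bipartite graph on $X\cup Y$, in which all vertices of $Y$ have the same degree, with a map $\pi_{xy}:\mathbb Z_q\to\mathbb Z_q$ on each edge. A labeling $l$ satisfies an edge if $\pi_{xy}(l(x))=l(y)$. For every $\nu>0$ there is a constant $q$ for which it is NP-hard to distinguish two cases: some labeling satisfies all edges, or no labeling satisfies more than a fraction $\nu$.

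Fix a small rational $\delta\in(0,1)$. Put $t=\lceil B^2/\delta\rceil$, $r=t/\delta$ and $\nu=\delta/(tr)^2$. Write $[t]=\{1,\dots,t\}$.

*Step 1: tones and users.* The tones are the triples $(j,x,i)\in[t]\times X\times\mathbb Z_q$. The users are the tuples $(c,y,x_1,\dots,x_t,F)$, where:

- $c\in\mathbb Z_q$ is the user's *level*;
- $y\in Y$, and $x_1,\dots,x_t$ are neighbors of $y$, with repetitions allowed;
- $F$ maps $\mathbb Z_q$ to the $B$-element subsets of $[t]$.

Both $K$ and $N$ are polynomial in the size of the instance. The user's *good* tones are

$$(j,x_j,c-a)\qquad\text{with } j\in[t],\ a\in\mathbb Z_q,\ j\in F(\pi_{x_jy}(a)).$$

Given an assignment of levels to tones, let $W_n$ count the good tones of user $n$ that carry its own level.

*Step 2: satisfiable instances.* Let $l$ satisfy all edges. Give tone $(j,x,i)$ the level $i+l(x)$. Then $(j,x_j,c-a)$ has level $c$ exactly when $a=l(x_j)$, and that tone is good exactly when $j\in F(l(y))$. Hence $W_n=B$ for every user.

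*Step 3: instances of value at most $\nu$.* We show that every assignment of levels to tones satisfies

$$\frac1N\sum_n\min\{B,W_n\}\le B(\alpha(B)+3\delta).\tag{13}$$

Define lists $D^c_{j,x}=\{a:(j,x,c-a)\text{ has level }c\}$. Each tone contributes to one list, so $\sum_c|D^c_{j,x}|=q$. Choose a user uniformly at random, and write $D_j=D^c_{j,x_j}$ and $\pi_j=\pi_{x_jy}$. Then $\mathbb E|D_j|=1$.

Say that a *collision* occurs if $\pi_j(D_j)$ and $\pi_{j'}(D_{j'})$ intersect for some $j\ne j'$. By Markov's inequality, the probability that some $|D_j|$ exceeds $r$ is at most $t/r=\delta$.

Fix $c$ and $j\ne j'$. Label each $x$ by a random element of $D^c_{j,x}$. Label each $y$ by choosing a random neighbor $x'$ and applying $\pi_{x'y}$ to a random element of $D^c_{j',x'}$. Use arbitrary labels for empty lists. The expected fraction of satisfied edges is at least

$$r^{-2}\Pr\big[\,|D_j|,|D_{j'}|\le r,\ \ \pi_j(D_j)\cap\pi_{j'}(D_{j'})\ne\emptyset\ \big|\ c\,\big],$$

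and it is at most $\nu$. A collision therefore has probability at most $\delta+t^2r^2\nu=2\delta$.

Now condition on $(c,y,x_1,\dots,x_t)$ with no collision, and put $m=\sum_j|D_j|$. Each projected label $b$ belongs to a unique index $j(b)$. Let $m_b$ be its number of preimages in $D_{j(b)}$. Then

$$W_n=\sum_bm_b\xi_b,\qquad\xi_b=\mathbf 1[j(b)\in F(b)],\qquad\sum_bm_b=m.$$

The $\xi_b$ are independent Bernoulli variables of mean $B/t$.

For concave $\phi$ and independent copies $\xi^{(i)}$ of $\xi_b$, we have $\phi(\sum_{i\le m_b}\xi^{(i)})\ge m_b^{-1}\sum_{i\le m_b}\phi(m_b\xi^{(i)})$. So replacing each $m_b\xi_b$ by a sum of $m_b$ independent copies cannot lower $\mathbb E\min\{B,W_n\}$. By Le Cam's inequality, the resulting binomial law is within total variation distance $m(B/t)^2$ of $\mathrm{Poi}(mB/t)$. The conditional expectation is thus at most

$$\psi(mB/t)+mB^3/t^2.$$

This bound is nonnegative and concave in $m$, and unconditionally $\mathbb Em=t$. Jensen's inequality and the collision bound give

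$$\mathbb E\min\{B,W_n\}\le\psi(B)+B^3/t+2\delta B,$$

which implies (13).

*Step 4: the channel.* We make crosstalk enforce one level per tone, by letting higher levels drown lower ones. Identify the levels with $0,\dots,q-1$, and set

$$\theta=\delta/K,\qquad H=(\chi N+1)/\delta,\qquad\Theta=H/(\chi\theta^2).$$

A user of level $c$ has mask $\Theta^c$ and budget $B\Theta^c$. Its noise power is $H\Theta^c$ on its good tones and $H\Theta^c/\theta$ elsewhere. Since $q$ is constant, all these numbers are polynomially bounded.

For a satisfiable instance, let each user transmit at its mask on the $B$ tones found in Step 2. All active users on a tone have the same level. Each obtains at least $\ln(1+1/(H+\chi N))\ge1/(H(1+\delta))$ there. Hence

$$Hf^*\ge NB/(1+\delta).\tag{14}$$

Conversely, take any feasible spectra. For a user $n$ of level $c$, write $p_k^n=s_k^n/\Theta^c\in[0,1]$. Give tone $k$ the highest level of any user with $p_k^n\ge\theta$, or level $0$ if there is none. We always have $Hb_k^n\le p_k^n$. Moreover, $Hb_k^n\le\theta$ in each of the following cases:

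- The tone is not good for $n$. This follows from the noise power.
- The level of $n$ is above that of the tone. Then $p_k^n<\theta$.
- The level of $n$ is below that of the tone. Then $n$ receives interference at least $\chi\theta\Theta^{c+1}$, so $b_k^n\le1/(\chi\theta\Theta)=\theta/H$.

On the remaining $W_n$ tones, the numbers $p_k^n$ sum to at most $\min\{B,W_n\}$. Thus $H\sum_kb_k^n\le\min\{B,W_n\}+\delta$. For an instance of value at most $\nu$, (13) gives

$$Hf^*\le NB(\alpha(B)+4\delta).\tag{15}$$

The ratio of the bounds in (15) and (14) is below $\alpha(B)+\delta_0$ when $\delta$ is small. ∎

### B. Limits of polynomial time for perturbed channels

The Almost-Exponential Time Hypothesis (Almost-ETH) of [24] states that 3SAT on $n$ variables cannot be solved in time $O(2^{n^{1-\gamma}})$ for any constant $\gamma>0$. Under this hypothesis, [24, Theorem 1] shows that no polynomial-time algorithm, given an $N$-vertex graph and an integer $r\le N$, distinguishes these cases:

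- the graph contains an $r$-clique;
- every $r$ vertices span at most $\nu\binom r2$ edges, where $\nu=2^{-\sqrt{\log_2N}}$.

**Theorem 5.** Assume Almost-ETH. Fix a rational $\rho>1$, an integer $B\ge1$ and $\delta_0>0$. No polynomial-time algorithm approximates (4) with ratio $1/\rho+\delta_0$ on cable channels with spread $\rho$. This holds even for one tone, one cable section, unit weights and polynomial $\Lambda$.

*Proof.* Fix a small rational $\delta>0$. We may assume $\delta r\ge\rho$, since cliques of constant size can be found by enumeration.

Create one user per vertex, with mask $1$, budget $B$, direct power gain $\Gamma$ and noise power $\delta r$. The crosstalk power gain is $1$ between adjacent vertices and $\rho$ between nonadjacent ones. Activating an $r$-clique gives

$$f^*\ge r\ln\Big(1+\frac1{\delta r+r-1}\Big)\ge\frac1{1+\delta}.$$

In the second case, take any feasible $\mathbf s$ and put $X=\sum_ns^n$. If $X\le\delta r/\rho$, the value is at most $X/(\delta r)\le1/\rho$.

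Otherwise $X>\delta r/\rho\ge1$. Let $D_n\in[0,X]$ be the total power of the neighbors of $n$. Since $\delta r\ge\rho s^n$, the noise plus interference of user $n$ is at least $\rho X-(\rho-1)D_n$. Its reciprocal is convex in $D_n$, so

$$b(\mathbf s)\le\sum_n\frac{s^n}{\rho X-(\rho-1)D_n}\le\frac1\rho+\frac{\sum_ns^nD_n}{X^2}.$$

Select each vertex $n$ independently with probability $s^n$. Then $\sum_ns^nD_n$ is twice the expected number of edges spanned. A set of size $y$ spans at most $\nu\max(y,r)^2/2$ edges, as one sees by extending it to $r$ vertices or by averaging over its $r$-subsets. Therefore

$$\sum_ns^nD_n\le\nu(r^2+X^2+X)\le\nu(\rho^2/\delta^2+2)X^2.$$

So $f^*\le1/\rho+o(1)$ as $N\to\infty$. For small $\delta$, an algorithm with ratio $1/\rho+\delta_0$ would distinguish the two cases. ∎

**Remark.** If the nominal gains (3) are known, Theorem 3 can be applied to them. By (2), this gives ratio $(1-6\epsilon)\beta/\rho$ on the perturbed channel, in polynomial time for fixed $d$. The bound $1/\rho$ is therefore tight as $B\to\infty$.

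## VII. Conclusion

Under the standard DSL crosstalk model with a bounded number of sites per route, the exponential cost of optimal spectrum balancing can be avoided. The per-tone and dual problems can be solved globally to any accuracy $\epsilon$ in time polynomial in the input size and $1/\epsilon$. For cWRS itself, the polynomial-time approximation threshold is exactly $1-B^Be^{-B}/B!$ unless P = NP, and the whole loss arises in primal recovery. With bounded deviations from the model and polynomial dynamic range, the same ratio is reached in quasi-polynomial time.

These are complexity results. The exponents are large, and no practical speed-up over existing heuristics is claimed. It remains open whether polynomial time is possible under the exact model with an unbounded number of sites per route.
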